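# An elementary proof of the central limit theorem for targeted inference under fixed-size determinantal sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chambaz, Joly and Mary obtained a central limit theorem for a targeted estimator computed from $n$ out of $N$ independent, identically distributed observations, where $n\to\infty$ and $n/N\to0$. Its core is the weak convergence of the Horvitz–Thompson empirical process under fixed-size determinantal sampling, of which we give a short proof. Suppose that the inclusion probabilities are at least a positive constant times $n/N$ and that the indexing class has a finite bracketing integral in supremum norm. A second-order expansion of a determinant then shows that the process has a tight centered Gaussian limit exactly when its design covariances converge in probability to constants. For finitely many equally weighted strata, each with a prescribed and asymptotically positive share of the sample, conditioning on the selected labels reduces the problem to independent sampling. Neither argument restricts the rate at which $n/N$ vanishes, and the second allows bracketing in $L^2$.

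## 1 Introduction

Suppose that a statistician holds $N$ independent observations with law $P_0$, can afford to process only $n$ of them, and wants a confidence interval (CI) for a smooth parameter $\psi_0=\Psi(P_0)$. Bertail, Chambaz and Joly (2016) proposed to choose the $n$ observations by survey sampling and to compute a targeted minimum loss estimator (TMLE) from them. Chambaz, Joly and Mary (2018), henceforth CJM, developed this approach for the determinantal designs of Loonis and Mary (2019).

The central limit theorem (CLT) of CJM comes in three statements. Their Propositions 0.3 and 0.4 carry the difficulty: they give a functional CLT for general and for stratified determinantal designs. Their Proposition 0.1 transfers it to the TMLE. The argument they sketch combines chaining with the CLT of Soshnikov (2002), the concentration inequality of Pemantle and Peres (2014) and, in the stratified case, a variance computation and the Hanson–Wright inequality.

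We keep only the chaining, which we write out. For general designs, one second-order Taylor expansion gives both the Gaussian limit and the exponential bound. For stratified designs no property of determinants is needed, because the selected observations are independent given the strata and the selected labels. The Soshnikov conditions disappear in both cases. In the stratified case this removes the restriction on $n/N$ and permits $L^2(P_0)$ brackets, which answers two questions of CJM. One hypothesis of their Proposition 0.3, the convergence of variances, has to be understood as including covariances. We prove that this is necessary, and that variances alone still suffice for the TMLE.

The ingredients have a history. The determinantal formula for the Laplace transform is classical. Soshnikov (2002), Breuer and Duits (2014) and Bardenet et al. (2024) expand its logarithm to all orders, and the exponential bound below is essentially known from Breuer and Duits. Our point is that two orders suffice at the scale $\sqrt n$. The chaining is that of Dudley (1967). Decomposition by strata and conditional independence within strata are familiar from two-phase sampling; see Breslow and Wellner (2007), who treat simple random sampling within strata by means of a bootstrap CLT.

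Two recent lines of work are also close. The Donsker theorem of Han and Wellner (2021), as corrected by Han (2026), assumes finite-dimensional convergence. Sinai et al. (2026) derive a CLT for strongly Rayleigh designs, which include determinantal ones, from a theorem of Michelen and Sahasrabudhe. Both keep the inclusion probabilities bounded away from zero, which excludes $n/N\to0$.

Section 2 recalls the framework and states the CLT for the TMLE. Section 3 states the two functional CLTs and compares their hypotheses with those of CJM. Section 4 contains the proofs. We do not revisit Sampford's design, for which CJM quote an earlier result.

## 2 Targeted inference from a survey sample

Section 2.1 fixes the sampling model and Section 2.2 turns to the estimator. We write $\mu f=\int f\,d\mu$. All indexing functions are measurable, and outer probabilities and expectations are used where needed.

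### 2.1 Selecting the observations

Let $O_1,\dots,O_N$ be independent with law $P_0$, realized as coordinates on a product space. Each $O_i$ has a summary $V_i=V(O_i)$. The sample is encoded by $\eta\in\{0,1\}^N$ with $\sum_i\eta_i=n$. The design $P^s$ is the conditional law of $\eta$ given the observations, and it depends on them only through $V_1,\dots,V_N$. The size $n=n(N)$ is deterministic. Limits are taken as $N\to\infty$, with $n\to\infty$ and $n/N\to0$.

With $\pi_i=P^s(\eta_i=1)$ and $0/0=0$, set
$$
P_N=\frac1N\sum_{i=1}^N\delta_{O_i},\qquad
P_n^{HT}=\frac1N\sum_{i=1}^N\frac{\eta_i}{\pi_i}\delta_{O_i},\qquad
G_n=\sqrt n\,(P_n^{HT}-P_0).
$$
A subscript $s$ on an expectation, variance or covariance refers to the design, with the observations held fixed.

### 2.2 CLT for the TMLE and confidence intervals

**The estimator.** Let $D(P)$ be the influence function of $\Psi$ at $P$. The TMLE is $\psi_n^*=\Psi(P_n^*)$, where $P_n^*$ is built so that $D_n=D(P_n^*)$ satisfies
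$$
P_n^{HT}D_n=o_P(n^{-1/2}). \tag{1}
$$

**The assumptions.** CJM work with a class $\mathcal F\subset L^2(P_0)$ and three conditions.

**A1.** $G_n$ converges in law in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process, whose covariance is denoted by $\Sigma$.

**A2.** $D_n\in\mathcal F$ with probability tending to one, and $\|D_n-f_1\|_{2,P_0}=o_P(1)$ for some $f_1\in\mathcal F$. An estimator $\sigma_n$ of $\sigma_1=\Sigma(f_1,f_1)^{1/2}$ is available that is conservative: $P(\sigma_n\ge\sigma_1-\varepsilon)\to1$ for all $\varepsilon>0$.

**A3.** For some random $\gamma_n$ tending in probability to a constant $\gamma_1\ne1$,
$$
\gamma_n(\psi_n^*-\psi_0)+\psi_0-\psi_n^*-P_0D_n=o_P(n^{-1/2}),
$$
and an estimator $\Gamma_n=\gamma_n+o_P(1)$ is available.

Let $\xi$ be the standard normal quantile of order $1-\alpha/2$, where $0<\alpha<1$.

**Proposition 1.** *Under (1), A1, A2 and A3, $(1-\gamma_n)\sqrt n(\psi_n^*-\psi_0)$ converges in law to $\mathcal N(0,\sigma_1^2)$. If $\sigma_1>0$, or more generally if $1/\sigma_n=O_P(1)$, then*
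$$
\Big[\psi_n^*\pm\frac{\xi\,\sigma_n}{|1-\Gamma_n|\sqrt n}\Big]
$$
*covers $\psi_0$ with asymptotic probability at least $1-\alpha$.*

This is Proposition 0.1 of CJM, with the usual nondegeneracy proviso for the CI made explicit. The real task is to verify A1.

## 3 Determinantal designs and assumption A1

In this section $\mathcal F$ need not consist of influence functions. A bracket of size $\varepsilon$ is a set $\{f:l\le f\le u\}$, where $l,u$ have finite norm and $\|u-l\|\le\varepsilon$. Let $N_{[\,]}(\varepsilon,\mathcal F,\|\cdot\|)$ be the least number of such brackets covering $\mathcal F$, and put
$$
J(\mathcal F,\|\cdot\|)=\int_0^1\sqrt{\log N_{[\,]}(\varepsilon,\mathcal F,\|\cdot\|)}\,d\varepsilon .
$$
The entropy condition of CJM is $J(\mathcal F,\|\cdot\|_\infty)<\infty$. It makes $\mathcal F$ uniformly bounded.

### 3.1 General fixed-size determinantal designs

Let $K=K(V_1,\dots,V_N)$ be an $N\times N$ Hermitian projection of rank $n$. The associated design is defined by
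$$
P^s(\eta_i=1\text{ for all }i\in I)=\det K_{|I},\qquad I\subset\{1,\dots,N\}, \tag{2}
$$
where $K_{|I}$ is the principal submatrix indexed by $I$. In particular $\pi_i=K_{ii}$. Put
$$
\Sigma_n(f,g)=n\operatorname{Cov}_s\big[P_n^{HT}f,\,P_n^{HT}g\big].
$$

**Proposition 2.** *Consider designs (2) with $\min_i\pi_i\ge cn/N$ for a constant $c>0$, and let $J(\mathcal F,\|\cdot\|_\infty)<\infty$. Then A1 holds with covariance $\Sigma$ if and only if, for all $f,g\in\mathcal F$, $\Sigma_n(f,g)$ converges in probability to the constant $\Sigma(f,g)$.*

Applied to the class that CJM call $\mathcal F'$, this gives their Proposition 0.3 without countability, positivity of the limiting variances or the Soshnikov conditions. Two points of their formulation need comment.

**Inclusion probabilities.** CJM ask that the $\pi_i$ be bounded away from zero uniformly in $N$. Since $\sum_i\pi_i=n$, this cannot hold when $n/N\to0$. Our condition is weaker, and it covers their choice $\pi_i=nh(V_i)/N$ when $h$ is bounded away from zero. Section 4.2 also records what happens when $n/N$ has a positive limit.

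**Covariances.** CJM assume explicitly only that each $\Sigma_n(f,f)$ converges, although they use linear combinations and describe the covariance as a limit. By Proposition 2, their conclusion holds exactly when the covariances converge too. This is not automatic, as Section 4.4 shows. When only the variances converge, we still obtain the conclusion of Proposition 1 from (1), A2 and A3.

### 3.2 Stratified designs equally weighted on each stratum

Let $V$ take the values $1,\dots,\nu$, with probabilities $p_v>0$. Write $Q_v=P_0(\cdot\mid V=v)$ and $N_v=\#\{i:V_i=v\}$. Consider any design that selects exactly $n_v$ observations in stratum $v$, where $n_v$ is a function of $V_1,\dots,V_N$, and such that
$$
\pi_i=\frac{n_v}{N_v}\ \text{ if }V_i=v,\qquad \frac{n_v}{n}\to p_vh(v)\ \text{ in probability}, \tag{3}
$$
for a fixed function $h>0$. The stratified determinantal design of CJM is an instance. It has $n_v=nh(v)N_v/(N\,P_Nh)$ with $P_0h=1$, so (3) follows from the law of large numbers.

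Recall that $\mathcal F$ is $Q$-Donsker if the empirical process of independent draws from $Q$ converges in law in $\ell^\infty(\mathcal F)$ to a tight $Q$-Brownian bridge.

**Proposition 3.** *Consider a stratified design satisfying (3). Suppose that $J(\mathcal F,\|\cdot\|_\infty)<\infty$, or only that $J(\mathcal F,\|\cdot\|_{2,P_0})<\infty$, or only that $\mathcal F$ is $Q_v$-Donsker with $\sup_{f\in\mathcal F}|Q_vf|<\infty$ for each $v$. Then A1 holds with*
$$
\Sigma(f,g)=E_{P_0}\big[\operatorname{Cov}_{P_0}[f(O),g(O)\mid V]\,/\,h(V)\big].
$$

Proposition 0.4 of CJM is the determinantal case under the first hypothesis on $\mathcal F$, with the further requirement that $N/n=o((N^2/n)^\epsilon)$ for all $\epsilon>0$. Here $n$ may grow as slowly as one likes.

## 4 Proofs

Besides elementary facts on convergence in law, we use two textbook tools.

The first is Hoeffding's lemma: if $|Y|\le b$, then $Ee^{Y-EY}\le e^{b^2/2}$.

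The second is the usual criterion for convergence in $\ell^\infty(\mathcal F)$ (van der Vaart, 1998, Theorem 18.14). Given a partition of $\mathcal F$, let $\operatorname{osc}(X)$ be the supremum of $|Xf-Xg|$ over pairs $f,g$ in a common cell. Bounded processes $X_n$ converge in law to a tight limit if and only if their finite-dimensional laws converge and

**(T)** for every $\varepsilon>0$, some finite partition satisfies $\limsup P(\operatorname{osc}(X_n)>\varepsilon)\le\varepsilon$.

### 4.1 Proof of Proposition 1

By (1) and A3,
$$
(1-\gamma_n)\sqrt n(\psi_n^*-\psi_0)=G_nD_n+o_P(1).
$$
Fix $\varepsilon>0$ and a partition given by (T) for $G_n$. By A2, with probability tending to one, $D_n$ lies in a cell at $L^2(P_0)$-distance zero from $f_1$. Each such cell contains a sequence $g_k\to f_1$, both in $L^2(P_0)$ and $P_0$-almost surely. Hence, almost surely, every $f$ in that cell satisfies
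$$
|G_nf-G_nf_1|=\lim_k|G_nf-G_ng_k|\le\operatorname{osc}(G_n).
$$
As $\varepsilon$ is arbitrary, $G_nD_n=G_nf_1+o_P(1)$, and the CLT follows.

Since $\gamma_1\neq1$, the variable $T_n=(1-\Gamma_n)\sqrt n(\psi_n^*-\psi_0)$ has the same limit. The coverage probability is $P(|T_n|\le\xi\sigma_n)$. If $\sigma_1>0$, it is at least $P(|T_n|\le\xi(\sigma_1-\varepsilon))-o(1)$, and we let $N\to\infty$ and then $\varepsilon\to0$. If $\sigma_1=0$, it tends to one because $T_n/\sigma_n=o_P(1)$. ∎

### 4.2 Proof of Proposition 2

All that we need to know about determinantal sampling is in the first lemma.

**Lemma 1.** *Under (2), let $S=\sum_ia_i(\eta_i-\pi_i)$ with $a_i\in[-b,b]$. For a universal constant $C$,*
$$
\Big|\log E_se^S-\tfrac12\operatorname{Var}_sS\Big|\le Cnb^3\quad\text{if }b\le1,
\qquad
\log E_se^S\le Cnb^2\quad\text{for all }b .
$$

*Proof.* Since $K$ is a projection of rank $n$, we have $\sum_i\pi_i=\sum_{i,j}|K_{ij}|^2=n$. By (2),
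$$
\operatorname{Var}_sS=\sum_i\pi_ia_i^2-\sum_{i,j}|K_{ij}|^2a_ia_j\le2nb^2. \tag{4}
$$
Write $K=UU^*$ with $U^*U=\mathrm{Id}_n$. Let $B=\operatorname{diag}(e^{a_i}-1)$ and $M=U^*BU$. Expanding the product and using (2),
$$
E_se^{\sum_ia_i\eta_i}=E_s\prod_i(1+B_{ii}\eta_i)=\sum_I\det (BK)_{|I}=\det(\mathrm{Id}_N+BK)=\det(\mathrm{Id}_n+M).
$$
The matrix $M$ is Hermitian, and its $n$ eigenvalues lie in $[e^{-b}-1,e^b-1]$ because $U$ is an isometry. If $b\le1$, we may apply $\log(1+x)=x-x^2/2+O(b^3)$ to each of them. With universal implied constants,
$$
\begin{aligned}
\log\det(\mathrm{Id}_n+M)&=\operatorname{tr}M-\tfrac12\operatorname{tr}M^2+O(nb^3)\\
&=\sum_i\pi_iB_{ii}-\tfrac12\sum_{i,j}|K_{ij}|^2B_{ii}B_{jj}+O(nb^3)\\
&=\sum_i\pi_ia_i+\tfrac12\operatorname{Var}_sS+O(nb^3).
\end{aligned}
$$
The last step uses $B_{ii}=a_i+a_i^2/2+O(b^3)$ and (4). This proves the first bound and, by (4), the second when $b\le1$. When $b>1$, simply note that $S\le2nb\le2nb^2$. ∎

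The second lemma is Dudley's chaining argument.

**Lemma 2.** *Let $X_n$ be random finite signed measures such that $Ee^{X_nf}\le e^{\kappa\|f\|_\infty^2}$ for a constant $\kappa>0$ and all bounded $f$. If $J(\mathcal F,\|\cdot\|_\infty)<\infty$, then (T) holds.*

*Proof.* For functions $g_1,\dots,g_m$ bounded by $\delta$, Jensen's inequality gives
$$
E\max_j|X_ng_j|\le\inf_{\lambda>0}\frac1\lambda\log\big(2m\,e^{\kappa\lambda^2\delta^2}\big)=2\delta\sqrt{\kappa\log(2m)}.
$$
Let $m_k=N_{[\,]}(2^{-k},\mathcal F,\|\cdot\|_\infty)$. Partition $\mathcal F$ into at most $m_k$ cells of diameter at most $2^{-k}$, choose a point in each, and let $\tau_kf$ be the point chosen in the cell of $f$. Since $\tau_kf\to f$ uniformly,
$$
X_n(f-\tau_qf)=\sum_{k>q}X_n(\tau_kf-\tau_{k-1}f).
$$
As $f$ varies, $\tau_kf-\tau_{k-1}f$ ranges over at most $m_k^2$ functions, each bounded by $3\cdot2^{-k}$. For the partition of level $q$, therefore,
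$$
E\operatorname{osc}(X_n)\le12\sqrt\kappa\sum_{k>q}2^{-k}\sqrt{\log(2m_k^2)} .
$$
The series converges because $J$ is finite. Take $q$ large and apply Markov's inequality. ∎

We now prove the proposition. Write $G_n=Z_n+R_n$, where $Z_n=\sqrt n(P_n^{HT}-P_N)$ and $R_n=\sqrt n(P_N-P_0)$. For bounded $f$, apply Lemma 1 with
$$
a_i=\frac{\sqrt n\,f(O_i)}{N\pi_i},\qquad b=\frac{\|f\|_\infty}{c\sqrt n},\qquad S=Z_nf .
$$
It gives
$$
E_se^{Z_nf}\le e^{C\|f\|_\infty^2/c^2},\qquad
E_se^{Z_nf}=e^{\Sigma_n(f,f)/2+O(n^{-1/2})}, \tag{5}
$$
where, for fixed $f$, the remainder is uniform in the observations. Hoeffding's lemma gives $Ee^{R_nf}\le e^{n\|f\|_\infty^2/(2N)}$. Conditioning on the observations, we see that Lemma 2 applies to $G_n$ with $\kappa=C/c^2+1/2$. So (T) holds.

Let $f$ be a linear combination of elements of $\mathcal F$. Note that $R_nf=o_P(1)$, since it is centered with variance $O(n/N)$. If the covariances converge, then $\Sigma_n(f,f)$ tends in probability to a constant $\sigma^2$, obtained from $\Sigma$ by bilinearity. By (5) and bounded convergence,
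$$
Ee^{tZ_nf}\to e^{t^2\sigma^2/2}\qquad\text{for all }t\in\mathbb R. \tag{6}
$$
Hence $Z_nf$ and $G_nf$ converge in law to $\mathcal N(0,\sigma^2)$. The Cramér–Wold device and (T) give A1.

Conversely, under A1, $Z_nf$ converges in law to $\mathcal N(0,\sigma^2)$. The first part of (5), applied to $2tf$, gives uniform integrability and hence (6). Put $Y_n=e^{\Sigma_n(f,f)/2}$. Taking $t=1$ and $t=\sqrt2$ and using the second part of (5), we get $EY_n\to e^{\sigma^2/2}$ and $EY_n^2\to e^{\sigma^2}$. Thus $\operatorname{Var}Y_n\to0$, and $\Sigma_n(f,f)\to\sigma^2$ in probability. Polarization gives the covariances. ∎

**If only the variances converge.** The proof still gives (T) and the Gaussian limit of $G_nf$ for each $f\in\mathcal F$. Section 4.1 uses nothing else from A1. So the conclusion of Proposition 1 holds, with $\sigma_1^2$ the limit of $\Sigma_n(f_1,f_1)$.

**If $n/N\to\theta>0$.** The proof of (T) is unchanged. Suppose the covariances converge, and write $Ee^{tG_nf}=E[e^{tR_nf}E_se^{tZ_nf}]$. The second factor is bounded and tends in probability to $e^{t^2\sigma^2/2}$. The first is bounded in $L^2$, and its mean tends to $e^{t^2\theta\operatorname{Var}_{P_0}(f)/2}$ by the classical CLT. So A1 holds with covariance $\Sigma+\theta\operatorname{Cov}_{P_0}$.

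### 4.3 Proof of Proposition 3

We first reduce to the last hypothesis on $\mathcal F$. Either entropy condition gives $\sup_f|Q_vf|<\infty$. Under the supremum-norm condition of CJM, Hoeffding's lemma lets us apply Lemma 2 to the ordinary empirical process of $Q_v$, with $\kappa=1/2$. Together with the classical CLT, this shows that $\mathcal F$ is $Q_v$-Donsker.

For the $L^2$ extension only, we quote the theorem of Ossiander (1987): if $J(\mathcal F,\|\cdot\|_{2,Q})<\infty$, then $\mathcal F$ is $Q$-Donsker (van der Vaart, 1998, Theorem 19.5). It applies because $\|\cdot\|_{2,Q_v}\le p_v^{-1/2}\|\cdot\|_{2,P_0}$.

Now define
$$
H_v=\frac1{\sqrt{n_v}}\sum_{i:\,V_i=v,\ \eta_i=1}(\delta_{O_i}-Q_v),
$$
with $H_v=0$ if $n_v=0$. By (3), $\min_vn_v\to\infty$ in probability, and when all $n_v$ are positive,
$$
G_n=\sum_v\frac{N_v}{N}\sqrt{\frac n{n_v}}\;H_v+\sqrt n\sum_v\Big(\frac{N_v}N-p_v\Big)Q_v . \tag{7}
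$$
The last term is $O_P(\sqrt{n/N})=o_P(1)$ uniformly over $\mathcal F$. The coefficient of $H_v$ tends in probability to $\sqrt{p_v/h(v)}$.

Condition on $(V_1,\dots,V_N,\eta)$, which takes finitely many values. Because the design depends only on the summaries, the conditional law of the observations is $\bigotimes_iQ_{V_i}$. Thus $H_1,\dots,H_\nu$ are, conditionally, independent ordinary empirical processes with sample sizes $n_1,\dots,n_\nu$.

For a bounded continuous $\varphi$ on $\ell^\infty(\mathcal F)^\nu$, the conditional expectation of $\varphi(H_1,\dots,H_\nu)$ is therefore a fixed bounded function of $(n_1,\dots,n_\nu)$. By the Donsker property and independence, as $\min_vn_v\to\infty$ this function tends to $E\varphi(\mathbb B_1,\dots,\mathbb B_\nu)$, where the $\mathbb B_v$ are independent tight $Q_v$-Brownian bridges. Bounded convergence removes the conditioning.

By (7) and Slutsky's lemma, $G_n$ converges in law to $\sum_v\sqrt{p_v/h(v)}\,\mathbb B_v$. Its covariance is $\sum_vp_v\operatorname{Cov}_{Q_v}[f,g]/h(v)$, as claimed. ∎

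### 4.4 Variances alone do not imply A1

This example only supports the comment in Section 3.1. Let $O=(V',V'',W)$ be uniform on $\{-1,1\}^3$, with $V=(V',V'')$ and $n=\lfloor N/\log N\rfloor$. Take $\mathcal F=\{f,g\}$, where
$$
f=W+V'+V'',\qquad g=W+V'-V''.
$$
Sort the observations by $V'$ if $N$ is even and by $V''$ if $N$ is odd, breaking ties by index. Cut the list into $n$ consecutive blocks of size $\lfloor N/n\rfloor$ or $\lceil N/n\rceil$, and draw one observation uniformly and independently from each. This is design (2) with $K_{ij}=1/|A|$ when $i,j$ lie in the same block $A$, and $K_{ij}=0$ otherwise.

Writing $\operatorname{Cov}_A$ for the empirical covariance on $A$, we have
$$
\Sigma_n(f,g)=\frac1n\sum_A\Big(\frac{n|A|}N\Big)^2\operatorname{Cov}_A[f,g].
$$
Given the values of the sorting variable, the summands are independent and bounded. That variable is constant on all blocks but at most one. On those blocks, $\operatorname{Cov}_A[f,g]$ has mean $1-1/|A|$ times the conditional covariance of $f$ and $g$ given the sorting variable. The same holds for the pairs $(f,f)$ and $(g,g)$.

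Hoeffding's inequality and the Borel–Cantelli lemma now show that, almost surely, $\Sigma_n(f,f)\to2$ and $\Sigma_n(g,g)\to2$, whereas $\Sigma_n(f,g)$ tends to $0$ along even $N$ and to $2$ along odd $N$. So A1 fails by Proposition 2. Yet the Soshnikov conditions (0.17)–(0.19) of CJM hold: both functions are bounded, $\max_i\pi_i^{-1}=O(\log N)$, and $N^2$ times either design variance is asymptotic to $2N\log N$.
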